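# THE EXACT PRICE OF TEST-TIME SELECTION: SHARP MINIMAX RISK AND ITS FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Labels collected from a base generator can be reused to estimate the accuracy of a rule that selects among $N$ of its responses. With $L$ labels, the minimax error of this estimate has been characterized only up to constant factors. We remove this slack. For every selected law and every $L$, we locate the minimax risk within a factor of two of the clipping bound, and show that two is optimal. We then determine the risk to second order. If $m_k$ is the $k$th moment of the selection weights, it equals $m_2/(4L)-\sqrt{m_4}/(2L^{3/2})$ plus a remainder between $0$ and $7N^2/(4L^2)$. A linear-time estimator attains this expansion. For unbounded weights, we give a necessary and sufficient condition for the clipping bound to be asymptotically exact. In all regimes, a convex program whose size depends only on $\delta$ gives the risk within a factor $1\pm\delta$. Finally, we characterize the most accurate selector under a constraint on the minimax risk itself. At the precision of an ordinary sample mean, the earlier profile constraint permits no accuracy gain, while the exact constraint permits a gain of order $L^{-1/4}$.

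## 1 Introduction

A test-time selector draws $N$ responses and returns one. Its output law is a reweighting $w\,d\mu$ of the generator's law $\mu$. If $\eta(z)$ is the probability that response $z$ is correct, the selector has accuracy

$$A_w=\int\eta w\,d\mu. \tag{1}$$

An *audit* estimates $A_w$ from $L$ labeled draws of $\mu$. Let $R_L^*(w)$ be the smallest worst-case mean-squared error that an audit can achieve.

Anonymous (2027) introduced an audit profile $\omega_L(w)^2$ and proved that

$$c\,\omega_L(w)^2\le R_L^*(w)\le\tfrac14\omega_L(w)^2,\qquad c=(1-1/\sqrt3)/32. \tag{2}$$

That work then maximized accuracy subject to a bound on the profile. The two sides of (2) differ by a factor of about $18.9$. Consequently, its frontier does not identify the best selector for a prescribed evaluation error.

This paper addresses the remaining question: *what is the actual cost of auditing a selector, and which selector is best at that cost?*

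We first find the optimal constants in (2), for every label budget (Theorem 4.1). We then go beyond the profile. The second and fourth moments of $w$ determine the risk up to $O(N^2/L^2)$ (Theorem 4.2). A clipped fourth moment decides when the clipping bound is asymptotically exact (Theorem 4.5). In every case, the audit reduces, up to any fixed relative error, to a decision problem of bounded size (Theorem 4.6).

The frontier can also be characterized with the true risk as its constraint (Theorem 5.2). The optimal selector discounts a response by the posterior covariance between its correctness and the selector's accuracy, under a least favorable prior. The resulting accuracy gain over the profile frontier can be much larger than the audit error (Corollary 5.3).

## 2 Related Work

The closest results are Theorems 4.2 and 5.2 of Anonymous (2027), whose model and reachable set we adopt. Auditing a fixed selector is a form of off-policy evaluation (Li et al., 2015; Wang et al., 2017). For bandits with bounded rewards, Ma et al. (2022) determine the minimax rate at every sample size. Mou et al. (2022) give instance-dependent finite-sample bounds. For best-of-$N$, Schweisthal et al. (2026) establish first-order efficiency, and Sarkar & Baichoo (2026) study the certification of whole scaling curves. Our subject is the value of the finite-sample risk, including its constant and its second-order term.

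Moduli of continuity and hardest one-dimensional subproblems are standard tools for linear functionals (Donoho & Liu, 1991; Donoho, 1994; Juditsky & Nemirovski, 2009). For general convex i.i.d. models, Polyanskiy & Wu (2019) determine quadratic risk within a factor $(1+\sqrt e)^2\approx7.02$. We obtain the factor two in the audit model by comparing noisy labels with erased labels. That comparison and its coordinatewise proof come from the theory of less noisy channels (Körner & Marton, 1977; Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018).

Hodges & Lehmann (1950) solved the case $w\equiv1$. Second-order minimax theory was developed by Levit (1980) and Bickel (1981), and our second-order lower bound uses the van Trees method (Gill & Levit, 1995). Recent sharp results for bounded outcomes concern unbiased finite-population estimation (Aronow & Lopatto, 2026) and randomized experiments (Hull, 2026; Sudijono et al., 2026). Our estimator uses the shrunken weights $\lambda w/(\lambda+w^2)$ of Su et al. (2020). We identify a value of $\lambda$ and a control variate that make them second-order minimax among all estimators.

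## 3 Selected Laws and Audit Profiles

Let $Z\sim\mu$ be a prompt–response pair in a standard Borel space, and let $X$ be its prompt. Norms and inner products are taken under $\mu$. The data $D_L=(Z_i,Y_i)_{i\le L}$ are i.i.d., with $Y_i\mid Z_i\sim\mathrm{Bernoulli}(\eta(Z_i))$. For known $\mu$ and a known probability density $w$,

$$R_L^*(w)=\inf_{\widehat A}\sup_{0\le\eta\le1}\mathbb E_\eta(\widehat A-A_w)^2. \tag{3}$$

Allowing rewards in $[0,1]$ leaves this risk unchanged, because a reward $Y$ can be replaced by a $\mathrm{Bernoulli}(Y)$ draw. Our evaluation results therefore also cover bounded-reward bandits with a known behavior policy.

Anonymous (2027) defines the audit radius and the clipping bound by

$$\omega_L(w)=\sup_{\substack{0\le h\le1\\ \|h\|_2^2\le1/L}}\langle w,h\rangle,\qquad
\rho_L(w)=\inf_{\tau\ge0}\left\{\frac{\|w\wedge\tau\|_2^2}{L}+\|(w-\tau)_+\|_1^2\right\}. \tag{4}$$

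The infimum is attained at the unique $\tau_*>0$ with $\tau_*=L\|(w-\tau_*)_+\|_1$ (Lemma A.2).

In statements about selectors, we assume that the response law $P_x$ is nonatomic for almost every prompt. Let $\mathcal K_N$ be the set of densities obtainable by returning one of $N$ conditionally i.i.d. candidates. We use three facts from Anonymous (2027, Theorem 3.1 and Appendix G), which builds on Artstein (1983).

- **(K1)** $w\in\mathcal K_N$ if and only if, for almost every $x$, $w_x$ is a $P_x$-density with $\int_Ew_x\,dP_x\le1-(1-P_x(E))^N$ for all measurable $E$.
- **(K2)** Each $w\in\mathcal K_N$ satisfies $w\le N$. Moreover, $w(Z)$ is below $w_N(U)=NU^{N-1}$ in convex order, where $U\sim\mathrm{Unif}[0,1]$. Here $w_N$ is the rank density of continuous-score best-of-$N$.
- **(K3)** $\mathcal K_N$ is convex and weakly compact in $L^2(\mu)$. For bounded $f$, $\max_{w\in\mathcal K_N}\langle f,w\rangle=\mathcal M_N(f)$, the expected maximum of $f$ over one candidate pool.

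## 4 Sharp Evaluation from Reusable Labels

Consider first a law that is uniform on a region of base mass $p$. Only labels in that region are informative. Let $b_L(p)$ be the minimax mean-squared error for estimating $t\in[-1,1]$ from a $\mathrm{Binomial}(L,p)$ number of independent signs with mean $t$. This one-parameter problem determines the best constants for all selected laws.

**Theorem 4.1 (Evaluation law with optimal constants).** *For every density $w$, every $L\ge1$, and every $0\le h\le1$,*

$$4R_L^*(w)\ \ge\ \langle w,h\rangle^2\,b_L(\|h\|_2^2)\ \ge\ \frac{\langle w,h\rangle^2}{(1+\sqrt L\,\|h\|_2)^2}. \tag{5}$$

*Consequently,*

$$\tfrac1{16}\omega_L(w)^2\le\tfrac18\rho_L(w)\le R_L^*(w)\le\tfrac14\rho_L(w)\le\tfrac14\omega_L(w)^2. \tag{6}$$

*If $\mu$ is nonatomic, then for every $L$,*

$$\inf_w\frac{R_L^*(w)}{\omega_L(w)^2}=\frac{b_L(1/L)}4,\qquad
\inf_w\frac{R_L^*(w)}{\rho_L(w)}=\inf_{0<p\le1}\frac{(1+Lp)\,b_L(p)}4, \tag{7}$$

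*and both ratios have supremum $1/4$. At $L=1$ the infima are $1/16$ and $1/8$. Thus none of the four universal bounds on $R_L^*$ in (6) can be improved.*

The upper bounds in (6) are those of Anonymous (2027). Since the constants are now optimal, further precision requires information about $w$ beyond its profile. Write $m_k=\int w^k\,d\mu$.

**Theorem 4.2 (Second-order evaluation law).** *For $L\ge2$ and every density with $m_6<\infty$,*

$$0\ \le\ R_L^*(w)-\left(\frac{m_2}{4L}-\frac{\sqrt{m_4}}{2L^{3/2}}\right)\ \le\ \frac{7m_6}{4m_4L^2}. \tag{8}$$

*Put $f=w^2/\sqrt{m_4}$ and $g=w/(1+f/\sqrt L)$. The upper bound holds for the worst-case risk of*

$$\widehat A=\frac12+\frac1L\sum_{i=1}^Lg(Z_i)\left(Y_i-\tfrac12\right)\left[1-f(Z_i)\left(\frac1{L-1}\sum_{j\ne i}f(Z_j)-\int f\,d\mu\right)\right]. \tag{9}$$

Shrinking $w$ to $g$ lowers the variance and creates a bias proportional to one linear functional of correctness. The control variate removes an amount of variance proportional to the square of the same functional. The tuning in (9) makes these two terms cancel for every $\eta$, with no smoothness assumption. At $w\equiv1$, (9) is the Hodges–Lehmann estimator.

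**Corollary 4.3 (The audit cost of best-of-$N$).** *For $w\in\mathcal K_N$, the remainder in (8) is at most $7N^2/(4L^2)$, and $R_L^*(w)\le R_L^*(w_N)$. For $L\ge2$,*

$$0\le R_L^*(w_N)-\frac{N^2}{4(2N-1)L}+\frac{N^2}{2\sqrt{4N-3}\,L^{3/2}}\le\frac{7N^2}{4L^2}. \tag{10}$$

Best-of-$N$ is thus the hardest selector to audit in exact minimax risk. When $N/L\to0$, (10) refines the earlier rate $\Theta(N/L)$ to two exact terms, uniformly in $N$.

For heavy-tailed weights or small label budgets, the moments must be clipped.

**Definition 4.4 (Coverage index).** Let

$$\kappa_L(w)=\frac{\|w\wedge\tau_*\|_4^2}{L^{3/2}\rho_L(w)}. \tag{11}$$

**Theorem 4.5 (When the clipping bound is exact).** *For every density $w$ and $L\ge2$, we have $0<\kappa_L(w)\le1/2$ and*

$$\frac{\kappa_L(w)^4}{20}\ \le\ 1-\frac{4R_L^*(w)}{\rho_L(w)}\ \le\ 2\sqrt2\,\kappa_L(w). \tag{12}$$

*Both exponents are optimal. Along any sequence of problems $(\mu,w,L)$ with $L\ge2$, the ratio $4R_L^*/\rho_L$ tends to one if and only if $\kappa_L\to0$.*

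For a law uniform on a region that receives $\ell$ labels in expectation, $\kappa_L=\sqrt\ell/(1+\ell)$. The clipping bound is accurate when that region is almost never observed or is observed many times. The difficult case is a region receiving a few labels. Because there are only a few, their use can be optimized directly.

**Theorem 4.6 (Uniform approximation of minimax risk).** *Fix $\delta\in(0,1)$. For every $\mu$, $w$, and $L\ge1$, there is an explicit convex program with at most $\exp(\mathrm{poly}(1/\delta))$ variables and constraints whose solution gives a number $\widehat R$ and an estimator $\widehat A$ satisfying*

$$(1-\delta)\widehat R\le R_L^*(w)\le\sup_\eta\mathbb E_\eta(\widehat A-A_w)^2\le(1+\delta)\widehat R. \tag{13}$$

The size bound is independent of $L$, $N$, and the response space. The construction uses $L$, $\rho_L(w)$, one truncated second moment, and the base and selected masses of $\mathrm{poly}(1/\delta)$ level sets of $w$.

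## 5 The Accuracy–Risk Frontier

We now impose the evaluation requirement directly on the minimax risk.

**Definition 5.1 (Exact-risk frontier).** For a root-MSE target $\varepsilon$, let

$$\mathcal F^{\rm risk}_{N,L}(\varepsilon;\eta)=\sup\{\langle\eta,w\rangle:w\in\mathcal K_N,\ R_L^*(w)\le\varepsilon^2\}. \tag{14}$$

The profile frontier $\mathcal F_{N,L}(r;\eta)$ uses the constraint $\omega_L(w)\le r$ instead. Anonymous (2027, Appendix G) places (14) between the profile frontiers at $2\varepsilon$ and $\varepsilon/\sqrt c\approx8.7\varepsilon$. Theorem 4.1 replaces the latter radius by $4\varepsilon$. Corollary 4.3 gives a finer comparison: the feasible set in (14) lies between the subsets of $\mathcal K_N$ on which $m_2/(4L)-\sqrt{m_4}/(2L^{3/2})$ is at most $\varepsilon^2-7N^2/(4L^2)$ and at most $\varepsilon^2$.

An exact description requires different dual functions. Let $\Pi$ be a prior for a random correctness function $\widetilde\eta$, and generate $D_L$ from $\widetilde\eta$. Define $C_\Pi:L^1\to L^\infty$ by

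$$\langle f',C_\Pi f\rangle=\mathbb E_\Pi\operatorname{Cov}\big(\langle f',\widetilde\eta\rangle,\langle f,\widetilde\eta\rangle\mid D_L\big).$$

The right side is bounded by $\|f\|_1\|f'\|_1/4$, so this operator is well defined. Put

$$\mathcal H_L^*=\{C_\Pi f:\ \Pi\text{ a prior},\ f\in L^1,\ \langle f,C_\Pi f\rangle\le1\}. \tag{15}$$

**Theorem 5.2 (Optimal selection at a fixed minimax risk).** *Let $N,L\ge1$. The feasible set in (14) is nonempty exactly when $\varepsilon\ge\varepsilon_0=1/(2+2\sqrt L)$. For $\varepsilon>\varepsilon_0$, the supremum is attained and*

$$\mathcal F^{\rm risk}_{N,L}(\varepsilon;\eta)=\min_{\lambda\ge0,\ h\in\mathcal H_L^*}\{\lambda\varepsilon+\mathcal M_N(\eta-\lambda h)\}. \tag{16}$$

*For each optimal $w^*$, there is a dual optimum $(\lambda^*,h^*)$ with $h^*=C_{\Pi^*}w^*/\varepsilon$, where $\Pi^*$ is least favorable for auditing $w^*$. Every selector realizing $w^*$ almost surely returns a pool member maximizing $\eta-\lambda^*h^*$.*

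The adjusted-score form found by Anonymous (2027) therefore persists under the exact constraint, with a different penalty. The change matters even for two candidates and many labels.

**Corollary 5.3 (Accuracy at sample-mean precision).** *Fix $N\ge2$ and $\eta$ with $\sigma^2=\mathbb E\operatorname{Var}(\eta(Z)\mid X)>0$. At $\varepsilon=1/(2\sqrt L)$, as $L\to\infty$,*

$$\mathcal F^{\rm risk}_{N,L}(\varepsilon;\eta)=\int\eta\,d\mu+\big(\sqrt2\,\sigma+o(1)\big)L^{-1/4}. \tag{17}$$

At this precision, the profile certificate $\omega_L(w)\le2\varepsilon$ admits only $w\equiv1$ (Anonymous, 2027, Theorem 5.2). The gain it excludes is larger than the audit error by a factor of order $L^{1/4}$.

## 6 Discussion

The clipping bound is always within a factor of two of the true audit cost, and a fourth moment controls the difference. When labels are plentiful, a closed-form estimator recovers the leading part of that difference.

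We do not obtain a closed form for $R_L^*(w)$ in general. Theorem 4.6 covers every regime, but its dependence on $\delta$ makes it impractical at high precision. The penalty in Theorem 5.2 likewise depends on a least favorable prior. The constants $7$, $20$, and $2\sqrt2$ have not been optimized. As in the original model, the selector must be fixed independently of the audit labels.

## A Basic Properties of Audit Risk

Put $\xi_i=2Y_i-1$ and $\theta=2\eta-1$. For $f\in L^1$, write $f_i=f(Z_i)$ and

$$T_f=\langle f,\theta\rangle,\qquad V(f)=\inf_{\widehat T}\sup_{|\theta|\le1}\mathbb E_\theta(\widehat T-T_f)^2.$$

For a density, $V(w)=4R_L^*(w)$. Randomized estimators do not lower this risk, by Jensen's inequality. The unit ball $\Theta$ of $L^\infty(\mu)$ is compact and metrizable in the weak-\* topology. Priors are Borel probability measures on $\Theta$, and they form a compact convex set under weak convergence.

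We use two classical theorems.

- *Sion (1958).* Let $x$ range over a compact convex set and $y$ over a convex set, each in a topological vector space. If $G$ is concave and upper semicontinuous in $x$, and convex and lower semicontinuous in $y$, then $\max_x\inf_yG=\inf_y\max_xG$.
- *Strassen (1965).* If an integrable real variable $W$ is below an integrable $W'$ in convex order, they have a coupling with $\mathbb E[W'\mid W]=W$.

**Lemma A.1.**

1. *$V(f)=\max_\Pi\mathbb E_\Pi\operatorname{Var}(T_f\mid D_L)$. The maximized expression is concave and upper semicontinuous in $\Pi$.*
2. *$\sqrt V$ is a seminorm bounded by $\|\cdot\|_1$.*
3. *If $u$ and $v$ have disjoint supports, then $V(u+v)\ge V(u)+V(v)$.*
4. *Let $w,w'$ be densities under $\mu,\mu'$. If $w(Z)$ is below $w'(Z')$ in convex order, then $V(w)\le V(w')$.*

*Proof.* (1) Relative to the law $\mathbb P_0$ at $\theta=0$, the likelihood is $\prod_i(1+\xi_i\theta(Z_i))\le2^L$. Its integral against a product of one-observation integrable functions is weak-\* continuous in $\theta$. Such products span a dense subspace of $L^1(\mathbb P_0)$, so continuity holds for every integrable function.

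An estimator of finite maximal risk belongs to $L^2(\mathbb P_0)$, and every member of this space therefore has a continuous risk function. Integrated risk is continuous and affine in $\Pi$, and continuous and convex in $\widehat T\in L^2(\mathbb P_0)$. Sion's theorem gives the identity. Bayes risk is an infimum of continuous affine functions of $\Pi$, which gives the second assertion.

(2) For each prior, the $L^2$ norm of $T_f-\mathbb E[T_f\mid D_L]$ is a seminorm in $f$ bounded by $\|f\|_1$. Apply part 1.

(3) Draw $\theta^u$ and $\theta^v$ independently from least favorable priors for $u$ and $v$. Set $\theta=\theta^u$ on $\{u\ne0\}$ and $\theta=\theta^v$ elsewhere. At each $Z_i$, reveal two conditionally independent labels, one from each function. The original data can be recovered from these observations. Given $Z_{1:L}$, the two experiments are independent, so their posterior variances add. The Bayes risk with this extra information is $V(u)+V(v)$.

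(4) Strassen's theorem and disintegration give a coupling with $\mathbb E[w'(Z')\mid Z]=w(Z)$. For each observation, draw $Z_i'$ from this coupling given $Z_i$. The pairs $(Z_i',\xi_i)$ form an audit sample under $\mu'$. Their target is $\mathbb E[w'(Z')\xi]=\mathbb E[w(Z)\theta(Z)]$. Any estimator for $w'$ thus yields one for $w$ with no larger maximal risk. □

The threshold equation below also appears in Anonymous (2027, Lemma K.5).

**Lemma A.2.** *Let $w\ge0$ be integrable and nonzero. There is a unique $\tau_*>0$ with $\tau_*=L\|(w-\tau_*)_+\|_1$. With $g_*=w\wedge\tau_*$ and $B=\tau_*/L$,*

$$V(w)\le\rho_L(w)=B^2+\frac{\|g_*\|_2^2}L=\max_{0\le h\le1}\frac{\langle w,h\rangle^2}{1+L\|h\|_2^2}. \tag{18}$$

*Moreover, $\rho_L(w)\le\omega_L(w)^2\le2\rho_L(w)$.*

*Proof.* The function $\tau-L\|(w-\tau)_+\|_1$ is continuous, strictly increasing, negative at zero, and unbounded above. This gives $\tau_*$.

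For any $g=w\wedge\tau$ and $0\le h\le1$, Cauchy–Schwarz gives

$$\langle w,h\rangle\le\|w-g\|_1+\|g\|_2\|h\|_2\le\left(\|w-g\|_1^2+\|g\|_2^2/L\right)^{1/2}\left(1+L\|h\|_2^2\right)^{1/2}.$$

Take $g=g_*$ and $h=g_*/\tau_*$, and put $a=B^2+\|g_*\|_2^2/L$. Then $\langle w,h\rangle=a/B$ and $1+L\|h\|_2^2=a/B^2$, so equality holds. This proves both identities in (18). The estimator $L^{-1}\sum_ig_*(Z_i)\xi_i$ has absolute bias at most $B$ and variance at most $\|g_*\|_2^2/L$. Hence $V\le\rho_L$.

Restricting the maximum to $L\|h\|_2^2\le1$ gives $\omega_L^2\le2\rho_L$. Conversely, $h/\max\{1,\sqrt L\|h\|_2\}$ is feasible in (4) whenever $0\le h\le1$. Hence $\rho_L\le\omega_L^2$. □

## B Proof of the Optimal Constants

The proofs of (5) and (6) apply to every nonzero integrable $w\ge0$.

**Comparison with erasures.** Fix $h$, put $p=\|h\|_2^2$, and restrict to $\theta=th$ with an arbitrary prior on $t\in[-1,1]$. The target is $t\langle w,h\rangle$.

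Given $t$, draw independent signs $S_1,\dots,S_L$ with mean $t$. Independently, draw i.i.d. pairs $(Z_i,\chi_i)$, where $Z_i\sim\mu$ and $\chi_i$ is a sign with conditional mean $h(Z_i)$. With $\xi_i=\chi_iS_i$, the pairs $(Z_i,\xi_i)$ have the law of the audit sample. Let $O_i$ reveal $S_i$ with probability $p$ and be blank otherwise, using independent coins.

Fix $i$. Let $W$ contain either $(Z_j,\xi_j)$ or $O_j$ for each $j\ne i$. Condition on $W$, and put $m=\mathbb E[S_i\mid W]$ and $a=\operatorname{Cov}(t,S_i\mid W)$. If $|m|=1$, neither observation at index $i$ is informative. Suppose $|m|<1$.

Regression on a two-valued variable is linear. Observing $(Z_i,\xi_i)$ therefore reduces the expected posterior variance of $t$ by

$$\int\frac{h^2a^2}{1-h^2m^2}\,d\mu\ \le\ \frac{pa^2}{1-m^2}.$$

The right side is exactly the reduction from observing $O_i$. Thus replacing $(Z_i,\xi_i)$ by $O_i$ cannot increase Bayes risk.

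Replace all $L$ observations in turn and maximize over priors. By the minimax argument of Lemma A.1(1), the largest Bayes risk from $O_{1:L}$ is $b_L(p)$. This proves the first inequality in (5).

**The binomial problem.** For $s>0$, let $(1+t)/2\sim\mathrm{Beta}(s/2,s/2)$. The Bayes risk from $k$ signs is $s/[(s+1)(s+k)]$, which is convex in $k$. Jensen's inequality with $s=\sqrt{Lp}$ gives

$$b_L(p)\ge\frac{s}{(s+1)(s+Lp)}=\frac1{(1+\sqrt{Lp})^2}.$$

The case $p=0$ is immediate. This proves (5). Combining it with $(1+x)^2\le2(1+x^2)$ and Lemma A.2 proves (6).

**Optimality.** The function $b_L$ is nonincreasing, since observations can be discarded at random. Hence (5) gives $V(w)\ge b_L(1/L)\omega_L(w)^2$. Applying (5) to the maximizer in (18) gives $V(w)\ge\rho_L(w)\inf_p(1+Lp)b_L(p)$.

Now let $w=\mathbf 1_E/p$ with $\mu(E)=p$. For every $\theta$, the labels falling in $E$ are a $\mathrm{Binomial}(L,p)$ number of independent signs with mean $T_w$. Together with (5) at $h=\mathbf 1_E$ and Lemma A.2, this gives

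$$V(w)=b_L(p),\qquad\tau_*=\frac L{1+Lp},\qquad\rho_L(w)=\frac1{1+Lp}. \tag{19}$$

Also $\omega_L(w)=1$ when $p\le1/L$. These laws establish (7).

The uniform prior on $t=\pm1$ gives $b_L(p)\ge(1-p)^L$. Letting $p\to0$ shows that both suprema are $1/4$. Finally, when $p=1$, the estimator $\sum_iS_i/(L+\sqrt L)$ has constant risk $(1+\sqrt L)^{-2}$. Thus

$$V(1)=b_L(1)=(1+\sqrt L)^{-2}, \tag{20}$$

as shown by Hodges & Lehmann (1950). At $L=1$, the density $w\equiv1$ attains both lower bounds in (6). This proves Theorem 4.1. □

## C Proof of the Second-Order Law

**Lemma C.1.** *For every $v\in L^4$ and $L\ge1$,*

$$V(v)\ge\frac{\|v\|_2^2}L-\frac{2\|v\|_4^2}{L^{3/2}}. \tag{21}$$

*Proof.* Assume $v\ne0$. Let $\theta_s=\tanh(sv)$, where $s$ is centered Gaussian with variance $\nu$. The target $T(s)=\langle v,\theta_s\rangle$ has derivative $T'(s)=\int v^2(1-\theta_s^2)\,d\mu$. The derivative in $s$ of the joint log density of $(s,D_L)$ is

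$$\Gamma=\sum_iv_i\big(\xi_i-\theta_s(Z_i)\big)-s/\nu.$$

Put $a=\mathbb ET'(s)$. Given $s$, the summands are independent and centered, so $\mathbb E\Gamma^2=La+1/\nu$.

We may assume $|\widehat T|\le\|v\|_1$. Integration by parts in $s$ gives $\mathbb E[(\widehat T-T(s))\Gamma]=a$, with no boundary terms because of the Gaussian factor. Expanding $\mathbb E(\widehat T-T(s)-\Gamma/L)^2\ge0$ yields

$$\mathbb E(\widehat T-T(s))^2\ge\frac aL-\frac1{\nu L^2}.$$

Since $\tanh^2x\le x^2$, we have $a\ge\|v\|_2^2-\nu\|v\|_4^4$. Choose $\nu=1/(\sqrt L\,\|v\|_4^2)$. □

The next lemma supplies the estimators for both Theorem 4.2 and Theorem 4.5.

**Lemma C.2.** *Let $L\ge2$, and let $g_0\in L^6$ be nonzero with $0\le g_0\le w$. For $e\ge0$ and $\zeta\in[0,1]$, put*

$$f=\frac{g_0^2}{\|g_0\|_4^2},\qquad g=\frac{g_0}{1+ef/\sqrt L},\qquad
\widehat T=\frac1L\sum_ig_i\xi_i-\frac\zeta{L(L-1)}\sum_{i\ne j}g_if_i\xi_i\left(f_j-\int f\,d\mu\right).$$

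*For every $\theta$, with $y=|\langle gf,\theta\rangle|/\sqrt L$,*

$$\mathbb E_\theta(\widehat T-T_w)^2\le\big(\|w-g_0\|_1+ey\big)^2-\zeta y^2+\frac{\|g_0\|_2^2}L-\frac{2e\|g_0\|_4^2}{L^{3/2}}+(3e^2+4\zeta^2)\frac{\|g_0f\|_2^2}{L^2}. \tag{22}$$

*Proof.* Put $x=\langle gf,\theta\rangle$, $\alpha_i=g_if_i\xi_i-x$, and $\beta_i=f_i-\int f\,d\mu$. Both $\alpha_i$ and $\beta_i$ are centered, and

$$\widehat T=\frac1L\sum_i(g_i\xi_i-\zeta x\beta_i)-\frac\zeta{L(L-1)}\sum_{i\ne j}\alpha_i\beta_j.$$

The mean is $\langle g,\theta\rangle$. Because $g_0-g=egf/\sqrt L$, the absolute bias is at most $\|w-g_0\|_1+ey$.

The two sums are uncorrelated, since each cross term contains an independent centered factor. As $\|f\|_2=1$, the first term has variance at most

$$\frac1L\mathbb E(g_1\xi_1-\zeta xf_1)^2=\frac{\|g\|_2^2-(2\zeta-\zeta^2)x^2}L\le\frac{\|g\|_2^2}L-\zeta y^2.$$

The second has variance

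$$\zeta^2\,\frac{\mathbb E\alpha_1^2\,\mathbb E\beta_1^2+(\mathbb E\alpha_1\beta_1)^2}{L(L-1)}\le\frac{4\zeta^2\|g_0f\|_2^2}{L^2}.$$

Finally, $(1+t)^{-2}\le1-2t+3t^2$ for $t\ge0$, and $\int g_0^2f\,d\mu=\|g_0\|_4^2$. Therefore

$$\|g\|_2^2\le\|g_0\|_2^2-\frac{2e\|g_0\|_4^2}{\sqrt L}+\frac{3e^2\|g_0f\|_2^2}L.$$

Adding the squared bias and the variances proves (22). □

*Proof of Theorem 4.2.* Lemma C.1 gives the lower bound. In Lemma C.2, take $g_0=w$ and $e=\zeta=1$. The first two terms of (22) cancel, and $\|wf\|_2^2=m_6/m_4$. The estimator $(1+\widehat T)/2$ is (9). □

*Proof of Corollary 4.3.* By (K2), $m_6\le N^2m_4$. By (K2) and Lemma A.1(4), $V(w)\le V(w_N)$. Substituting $\int_0^1w_N(u)^k\,du=N^k/[k(N-1)+1]$ into (8) gives (10). □

## D Proof of the Criterion for Clipping

Abbreviate $\rho=\rho_L(w)$ and $\kappa=\kappa_L(w)$, and use the notation of Lemma A.2. Since $g_*\le LB$,

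$$0<\kappa\rho\le B\|g_*\|_2/\sqrt L\le\rho/2.$$

**Upper inequality in (12).** Put $E=\{w>\tau_*\}$, $\ell=L\mu(E)$, $u=w\mathbf 1_E$, $v=w-u$, and $q=\|v\|_4^2/L^{3/2}$. Direct calculation gives

$$\|u\|_1=B(1+\ell),\qquad\rho=B^2(1+\ell)+\frac{\|v\|_2^2}L,\qquad(\kappa\rho)^2=B^4\ell+q^2.$$

Applying (5) to $u$ with $h=\mathbf 1_E$ yields

$$V(u)\ge\frac{B^2(1+\ell)^2}{1+\ell+2\sqrt\ell}\ge B^2(1+\ell-2\sqrt\ell).$$

Lemma C.1 gives $V(v)\ge\|v\|_2^2/L-2q$. By Lemma A.1(3),

$$V(w)\ge\rho-2(B^2\sqrt\ell+q)\ge\rho-2\sqrt2\,\kappa\rho.$$

**Lower inequality in (12).** Apply Lemma C.2 with $g_0=g_*$, $\zeta=\kappa^2/10$, and $e=\zeta\kappa$. Then $\zeta>e^2$, $\|w-g_0\|_1=B$, and $\|g_0f\|_2/L\le B$. For every $y$,

$$(B+ey)^2-\zeta y^2\le B^2+\frac{B^2e^2}{\zeta-e^2}.$$

Using $B^2\le\rho$ in (22), we obtain

$$\frac{V(w)}\rho-1\le\frac{e^2}{\zeta-e^2}+3e^2+4\zeta^2-2e\kappa
=\zeta\kappa^2\left[\frac1{1-\zeta\kappa^2}+3\zeta+\frac25-2\right].$$

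Since $\kappa\le1/2$, the bracket is at most $160/159+3/40-8/5<-1/2$. The right side is therefore at most $-\kappa^4/20$.

**Optimality of the exponents.** For $w=\mathbf 1_E/p$ with $\ell=Lp$, (19) gives $\kappa=\sqrt\ell/(1+\ell)$. If $p=1$ and $L\to\infty$, then (20) gives $1-V/\rho\sim2\kappa$. If $\ell\to0$, then $V\ge(1-p)^L\ge1-\ell$, so $1-V/\rho\le\ell^2\sim\kappa^4$. This proves Theorem 4.5. □

## E Proof of the Uniform Approximation

Both $V$ and $\rho_L$ are homogeneous of degree two, so rescale $w$ to have $\rho_L(w)=1$. By (6) and (18),

$$\tfrac12\le V(w)\le1,\qquad\int_Ew\,d\mu\le\sqrt{1+L\mu(E)}\quad\text{for all measurable }E. \tag{23}$$

Fix $\gamma\in(0,1/2]$. Put $\Lambda=2\gamma^{-4}$ and $M=\sqrt{1+\Lambda}$.

**Separating the large weights.** If $L\le\Lambda$, let $E$ be the whole space. Otherwise let $E=\{w>\gamma L\}$. Write

$$p=\mu(E),\qquad u=w\mathbf 1_E,\qquad v=w-u,\qquad V_1=\|v\|_2^2/L.$$

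In the second case, (23) gives $\gamma Lp\le\sqrt{1+Lp}$. Hence $Lp\le1+\gamma^{-2}\le2\gamma^{-2}$ and $p\le\gamma^2$. In both cases, $Lp\le\Lambda$ and $\|u\|_1\le M$.

Since $v\le\gamma L$, Lemmas A.1(3) and C.1 give

$$1\ge V(w)\ge V(u)+V_1-2\gamma\sqrt{V_1}.$$

It follows that $V_1\le4$ and

$$V(w)\ge V(u)+V_1-4\gamma. \tag{24}$$

Let $\mathcal G$ record which draws fall in $E$, together with those draws and their labels. Let $K$ be their number. The estimator $\widehat T_v=L^{-1}\sum_iv_i\xi_i$ is unbiased, with variance at most $V_1$. If $v\ne0$, then

$$\mathbb E[\widehat T_v\mid\mathcal G]=\frac{(L-K)T_v}{L(1-p)}.$$

This conditional mean has variance $pT_v^2/[L(1-p)]\le pV_1\le4\gamma^2$, because $T_v^2\le(1-p)\|v\|_2^2$. Suppose that a $\mathcal G$-measurable estimator $\widehat T_u$ has maximal risk at most $a$ for $T_u$. Conditioning the cross term on $\mathcal G$ and applying Cauchy–Schwarz gives

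$$\sup_\theta\mathbb E_\theta(\widehat T_u+\widehat T_v-T_w)^2\le a+V_1+4\gamma\sqrt a. \tag{25}$$

This bound also holds when $v=0$.

**The finite program.** Let $E_0=E\cap\{w>LM^3/\gamma\}$. Markov's inequality gives $L\mu(E_0)\le\gamma/M^2$. Partition $E\setminus E_0$ into sets $E_1,\dots,E_J$ on which $w$ varies by at most $\gamma L/\Lambda$. We can take $J\le\lceil M^3\Lambda/\gamma^2\rceil$. Null cells are ignored. Put $p_j=\mu(E_j)$ and $q_j=\int_{E_j}w\,d\mu$.

Let $n=(n_{j,+},n_{j,-})_{j=0}^J$ count the two labels in each cell. For $t\in[-1,1]^{J+1}$, let $\mathbb E_t$ refer to $L$ multinomial trials with probabilities $p_j(1\pm t_j)/2$ and remaining probability $1-p$. Let $\mathcal T$ be a uniform product grid in $[-1,1]^{J+1}$, containing the corners, with $\lceil2M^2\Lambda/\gamma\rceil$ intervals per coordinate. Put $k=\lceil M^2\Lambda/\gamma\rceil$ and define

$$V_0=\min_d\max_{t\in\mathcal T}\mathbb E_t\big(d(n)-q^\top t\big)^2, \tag{26}$$

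where $|d|\le M$ and $d(n)=0$ whenever the total count exceeds $k$.

This is a convex program with at most $(k+1)^{2J+2}$ free values of $d$ and one quadratic constraint per grid point. Its size is $\exp(\mathrm{poly}(1/\gamma))$.

**Lower bound.** Restrict $\theta$ to be constant on each $E_j$ and zero outside $E$. In this submodel, $n$ is sufficient and $T_u=q^\top t$. Any estimator can be conditioned on $n$ and projected onto $[-M,M]$ without increasing its risk. Setting it to zero when $K>k$ adds at most $M^2\mathbb P(K>k)\le\gamma$. Thus $V_0\le V(u)+\gamma\le3/2$. By (24),

$$V(w)\ge V_0+V_1-5\gamma. \tag{27}$$

**Upper bound.** Let $d$ solve (26), and take any $\theta\in\Theta$. For $j\ge1$, round the $\mu$-average of $\theta$ on $E_j$ to a grid value $t_j$. On $E_0$, round its $w\,d\mu$-average instead. The oscillation bound and the grid spacing give

$$|T_u-q^\top t|\le\frac{p\gamma L}\Lambda+\frac{M\gamma}{M^2\Lambda}\le2\gamma.$$

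Coupling the trials one at a time, the laws of $n$ under $\theta$ and $t$ have total variation distance at most

$$Lp_0+\frac{Lp\,\gamma}{M^2\Lambda}\le\frac{2\gamma}{M^2}.$$

The loss in (26) is at most $4M^2$. Hence $\mathbb E_\theta(d(n)-q^\top t)^2\le V_0+8\gamma$, and $d(n)$ estimates $T_u$ with risk at most $(\sqrt{V_0+8\gamma}+2\gamma)^2$. By (25), the estimator $d(n)+\widehat T_v$ has maximal risk at most $V_0+V_1+C\gamma$ for an absolute constant $C$.

Combine this with (27) and $V(w)\ge1/2$, taking $\gamma$ to be a sufficiently small absolute multiple of $\delta$. Undoing the rescaling proves (13), with $\widehat R=\rho_L(w)(V_0+V_1)/4$ for the original density $w$. □

## F Proof of the Accuracy–Risk Frontier

*Proof of Theorem 5.2.* Taking $h\equiv1$ in (5) gives $R_L^*(w)\ge\varepsilon_0^2$ for every density. By (20), equality holds at $w\equiv1$. This proves the feasibility claim.

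By Lemma A.1, $R_L^*(w)=\max_\Pi\langle w,C_\Pi w\rangle$ is convex and norm continuous on $\mathcal K_N$. It is therefore weakly lower semicontinuous, and (K3) gives a primal optimum $w^*$.

For feasible $w$ and $h=C_\Pi f\in\mathcal H_L^*$, Cauchy–Schwarz for the positive semidefinite form $C_\Pi$ gives $\langle w,h\rangle\le\varepsilon$. Hence, for $\lambda\ge0$,

$$\langle\eta,w\rangle\le\lambda\varepsilon+\langle\eta-\lambda h,w\rangle\le\lambda\varepsilon+\mathcal M_N(\eta-\lambda h).$$

It remains to attain equality.

When $\varepsilon>\varepsilon_0$, uniform selection is strictly feasible. Lagrange duality gives $\nu\ge0$ such that $w^*$ maximizes $\langle\eta,w\rangle-\nu R_L^*(w)$ over $\mathcal K_N$ and $\nu(R_L^*(w^*)-\varepsilon^2)=0$. If $\nu=0$, take $\lambda^*=0$ and any least favorable prior for $w^*$.

If $\nu>0$, consider

$$G(w,\Pi)=\langle\eta,w\rangle-\nu\langle w,C_\Pi w\rangle.$$

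This function is concave and weakly upper semicontinuous in $w$. By Lemma A.1(1), it is convex and lower semicontinuous in $\Pi$. Both domains are compact and convex. Let $\Pi^*$ minimize $\max_wG(w,\Pi)$. Sion's theorem shows that $(w^*,\Pi^*)$ is a saddle point.

Thus $\Pi^*$ is least favorable for $w^*$, and $\langle w^*,C_{\Pi^*}w^*\rangle=\varepsilon^2$. Differentiating $G(\cdot,\Pi^*)$ along segments from $w^*$ shows that $w^*$ maximizes $\langle\eta-2\nu C_{\Pi^*}w^*,w\rangle$ over $\mathcal K_N$. Set $\lambda^*=2\nu\varepsilon$ and $h^*=C_{\Pi^*}w^*/\varepsilon\in\mathcal H_L^*$. In either case, (K3) gives

$$\mathcal M_N(\eta-\lambda^*h^*)=\langle\eta-\lambda^*h^*,w^*\rangle=\langle\eta,w^*\rangle-\lambda^*\varepsilon.$$

This proves (16). Under any realization of $w^*$, the first equality says that the returned adjusted score has the same expectation as the pool maximum. It never exceeds that maximum, so the two agree almost surely. □

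*Proof of Corollary 5.3.* Put $\phi=\eta-\mathbb E[\eta\mid X]$, so that $\|\phi\|_2=\sigma$. Each $w\in\mathcal K_N$ is normalized within prompts. Its gain over uniform selection is therefore

$$\langle\phi,w-1\rangle\le\sigma\sqrt{m_2-1}.$$

If $R_L^*(w)\le1/(4L)$, then (8) gives $m_2-1\le2\sqrt{m_4/L}\le2N^2/\sqrt L$. Hence $|m_4-1|\le4N^3\|w-1\|_2\to0$, uniformly over feasible $w$. It follows that $m_2-1\le(2+o(1))/\sqrt L$. This proves the upper bound in (17).

For the lower bound, let $w=1+a\phi$ with $0\le a\le1$. Then $0\le w\le2$. If $P_x(E)=t$, the bound $0\le\eta\le1$ gives $\int_E\phi\,dP_x\le t(1-t)$. Therefore

$$\int_Ew_x\,dP_x\le1-(1-t)^2\le1-(1-t)^N,$$

and $w\in\mathcal K_N$ by (K1). Since $m_4\ge1$ and $m_6\le4m_4$, Theorem 4.2 gives

$$4LR_L^*(w)\le1+a^2\sigma^2-\frac2{\sqrt L}+\frac{28}L.$$

For large $L$, the choice $a^2\sigma^2=2/\sqrt L-28/L$ has $a\in[0,1]$ and makes $w$ feasible. Its gain is $a\sigma^2=(\sqrt2\,\sigma+o(1))L^{-1/4}$. □
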